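# A Short Convergence Proof for the Interior Dual Least 2-Norm Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Setiono's linear convergence theorem for the interior dual least 2-norm algorithm, with full Newton steps and a well-centered starting point. It rests on one exact recursion for the scaled Newton step and requires no bound on the iterates. The original rate and constant are obtained under weaker hypotheses. The original proof takes for granted that the regularization parameter reaches the threshold at which regularization becomes exact. An example shows that this can fail, and that the iterates can then converge to a nonoptimal point. We identify the limit under the original parameter rule in every case. We also give a modified rule that converges to the least 2-norm solution at the same rate from every well-centered start.

## 1 Introduction

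If the linear program

$$\min_x\ cx \quad s.t.\quad x\in X:=\{x \mid Ax=b,\ x\ge 0\} \tag{1}$$

is solvable, then its least 2-norm solution $\bar x$ can be found from the quadratic program

$$\min_x\ cx+\frac{\epsilon}{2}\|x\|^2 \quad s.t.\quad x\in X. \tag{2}$$

Indeed, there is a threshold $\bar\epsilon>0$ such that the solution $x(\epsilon)$ of (2) equals $\bar x$ for $0<\epsilon\le\bar\epsilon$ [Mangasarian & Meyer, 1979]. The interior dual least 2-norm (IDLN) algorithm [Setiono, 1990] adds a logarithmic barrier of weight $\gamma$ to the dual of (2), takes one Newton step, and reduces $\gamma$ and $\epsilon$. The main result of that report, Theorem 16, is the estimate

$$\|x^{i+1}-\bar x\|\le L\,\alpha^{(i+1)/4}\quad\text{for } i\ge\bar i,\qquad \alpha:=\frac{3/8+\sqrt n}{1/2+\sqrt n}, \tag{3}$$

for some constant $L$ and index $\bar i$. The proof takes $\bar i$ to be the first index with $\epsilon^{\bar i}\le\bar\epsilon$.

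That proof carries two residual conditions from one iteration to the next. It inverts the Newton matrix by blocks, bounds the primal iterates by a projection argument, and bounds the dual iterates through basic solutions of a nonconvex program. It ends with the error bound of [Mangasarian & De Leone, 1988]. A related path-following method, with its own starting conditions and with both parameters driven to zero, is shown to converge linearly in [Tseng, 1993]. We neither use nor reprove that result.

Our approach is to eliminate the free dual variable before estimating anything. A change in $\epsilon$ then contributes one explicit vector to the next Newton equation. The induction becomes a single triangle inequality, and none of the tools just listed is needed.

Several ingredients are known. Measuring centrality by the scaled Newton step goes back to [Roos & Vial, 1992]. The product identity (8) below appears in Setiono's proof, which builds on [Tseng, 1988]. A recursion like (9), without the term in $\epsilon$, is used for a fixed complementarity problem in [Ma, Végh & Vladu, 2026]. The estimate (11) is a special case of the Mangasarian–De Leone bound, and we prove it directly.

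The original statement needs one correction. Its hypotheses do not ensure that $\epsilon^i$ ever reaches $\bar\epsilon$, and (3) can be false when it does not. Under those hypotheses we prove (3) in exactly the cases in which it is true.

Section 2 states the iteration and Section 3 proves its convergence. Section 4 deduces Setiono's theorem and gives the counterexample. Section 5, which is not needed for the main proof, repairs the parameter rule. Section 6 is a summary.

## 2 The IDLN Iteration

Norms are Euclidean or spectral, $e$ is the vector of ones, $V:=diag(v)$ and $D:=diag(d)$. A superscript $i$ is an iteration index, except on $\alpha$, where it is a power.

**Assumption 1** *The $m\times n$ matrix $A$ has full row rank and (1) is solvable.*

Setiono assumes that the dual feasible region $\{(u,v)\mid A^tu+v=c,\ v\ge0\}$ is nonempty and bounded. This implies Assumption 1: the region contains no line, so $A^t$ is injective, and the dual optimum is attained, so (1) is solvable.

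The point $x(\epsilon)$ is the projection of $-c/\epsilon$ onto $X$. It is characterized in $X$ by

$$\langle c+\epsilon x(\epsilon),\,x-x(\epsilon)\rangle\ge0\quad\text{for all } x\in X. \tag{4}$$

**Remark 2** For completeness we recall the multiplier argument for the threshold (see [Friedlander & Tseng, 2007]). The point $\bar x$ minimizes $\frac12\|x\|^2$ over $X$ subject to $cx\le c\bar x$. All constraints are linear, so some $\lambda\ge0$ satisfies $\langle\bar x+\lambda c,x-\bar x\rangle\ge0$ on $X$. Since $c(x-\bar x)\ge0$ on $X$, every larger $\lambda$ does too. By (4) we may take $\bar\epsilon=1/(1+\lambda)$.

As in the original convergence analysis, the Newton steps are undamped.

**Algorithm IDLN**

- Start from $u^0\in\mathbb R^m$, $v^0>0$ and $\gamma^0,\epsilon^0>0$.
- For $i=0,1,\dots$
  1. Obtain $(u^{i+1},v^{i+1})$ by one Newton step from $(u^i,v^i)$ on
  $$\frac12\|A^tu+v-c\|^2-\epsilon^i bu-\gamma^i\sum_{j=1}^n\log v_j.$$
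  2. Set $x^{i+1}:=(A^tu^{i+1}+v^{i+1}-c)/\epsilon^i$.
  3. Choose $\gamma^{i+1},\epsilon^{i+1}>0$.

The Hessian is positive definite when $v^i>0$, so the step is then well defined. Define the scaled step $d^i$ by $v^{i+1}=V^i(e+d^i)$. The Newton equations are

$$Ax^{i+1}=b,\qquad \epsilon^iV^ix^{i+1}=\gamma^i(e-d^i). \tag{5}$$

## 3 Convergence of IDLN

Let

$$P:=I-A^t(AA^t)^{-1}A,\qquad a:=A^t(AA^t)^{-1}b,\qquad S^i:=\gamma^iI+V^iPV^i.$$

Since $P$ is an orthogonal projector, $S^i\succeq\gamma^iI$ and $\|(S^i)^{-1}\|\le1/\gamma^i$. The first lemma expresses each Newton step in terms of the preceding one.

**Lemma 3** *If $v^i>0$, then*

$$\epsilon^ix^{i+1}=P(v^{i+1}-c)+\epsilon^ia, \tag{6}$$

$$S^id^i=\gamma^ie-V^i\big(P(v^i-c)+\epsilon^ia\big), \tag{7}$$

$$\epsilon^iV^{i+1}x^{i+1}=\gamma^i(e-D^id^i). \tag{8}$$

*If also $v^{i+1}>0$, then*

$$S^{i+1}d^{i+1}=\gamma^iD^id^i-(\gamma^i-\gamma^{i+1})e+(\epsilon^i-\epsilon^{i+1})V^{i+1}a. \tag{9}$$

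**Proof** From $Ax^{i+1}=b$ we get $x^{i+1}=Px^{i+1}+a$, which gives (6) because $PA^t=0$. Substituting (6) and $v^{i+1}=v^i+V^id^i$ into the second equation of (5) gives (7). Multiplying that same equation by $I+D^i$ gives (8). By (6), the right side of (7) at index $i+1$ equals

$$\gamma^{i+1}e-\epsilon^iV^{i+1}x^{i+1}+(\epsilon^i-\epsilon^{i+1})V^{i+1}a,$$

and (8) turns this into (9). □

The second lemma shows that a short step yields an accurate primal point.

**Lemma 4** *If $v^i>0$ and $\|d^i\|<1$, then $v^{i+1}>0$, $x^{i+1}>0$, $x^{i+1}\in X$, and*

$$\langle c+\epsilon^ix^{i+1},\,x^{i+1}-z\rangle+\langle v^{i+1},z\rangle\le n\gamma^i/\epsilon^i\quad\text{for all } z\in X, \tag{10}$$

$$\|x^{i+1}-x(\epsilon^i)\|\le\sqrt{n\gamma^i}\,/\epsilon^i. \tag{11}$$

**Proof** Positivity and feasibility follow from $e\pm d^i>0$ and (5). Since $c+\epsilon^ix^{i+1}=A^tu^{i+1}+v^{i+1}$, the left side of (10) equals $\langle v^{i+1},x^{i+1}\rangle$, which is at most $n\gamma^i/\epsilon^i$ by (8). Now take $z=x(\epsilon^i)$, drop the term $\langle v^{i+1},z\rangle\ge0$, and subtract (4) with $x=x^{i+1}$. This leaves $\epsilon^i\|x^{i+1}-z\|^2\le n\gamma^i/\epsilon^i$. □

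**Theorem 5** *Let Assumption 1 hold and let $\|d^0\|^2\le3/8$. Suppose that, whenever $v^{i+1}>0$, the next parameters satisfy*

$$\gamma^{i+1}=\alpha\gamma^i,\qquad \alpha^{1/4}\epsilon^i\le\epsilon^{i+1}\le\epsilon^i, \tag{12}$$

$$(\epsilon^i-\epsilon^{i+1})\,\|V^{i+1}a\|\le\gamma^{i+1}/9. \tag{13}$$

*Then for every $i$ we have $v^i>0$, $\|d^i\|^2\le3/8$, $x^{i+1}\in X$ and*

$$\|x^{i+1}-x(\epsilon^i)\|\le L\,\alpha^{(i+1)/4},\qquad L:=\frac{\sqrt{n\gamma^0}}{\epsilon^0\alpha^{1/4}}.$$

*In particular, if $\epsilon^{\bar i}\le\bar\epsilon$, then (3) holds.*

**Proof** Suppose $v^i>0$ and $\|d^i\|^2\le3/8$. Then $v^{i+1}>0$. The definition of $\alpha$ says that $\frac38+(1-\alpha)\sqrt n=\frac\alpha2$. Since $\|D^id^i\|\le\|d^i\|^2$, relations (9) and (13) give

$$\|d^{i+1}\|\le\frac{3/8+(1-\alpha)\sqrt n}{\alpha}+\frac19=\frac12+\frac19<\sqrt{\frac38}. \tag{14}$$

By induction, Lemma 4 applies at every step. Insert $\gamma^i=\alpha^i\gamma^0$ and $\epsilon^i\ge\alpha^{i/4}\epsilon^0$ into (11) to obtain the estimate. Finally, $x(\epsilon^i)=\bar x$ once $\epsilon^i\le\bar\epsilon$. □

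**Remark 6** Boundedness of the iterates was not used, but it follows. Suppose Lemma 4 applies at every step and that $\epsilon^i$ and $\sqrt{\gamma^i}/\epsilon^i$ are bounded, as in Theorem 5. Comparing objective values in (2) gives $\|x(\epsilon)\|\le\|\bar x\|$, so $\{x^i\}$ is bounded by (11). Then (10) with $z=x^1>0$ bounds $\{v^i\}$. The definition of $x^{i+1}$ and the injectivity of $A^t$ bound $\{u^i\}$.

## 4 The Original Hypotheses

We now check that Theorem 5 covers the setting of [Setiono, 1990, Theorem 16]. The following notation is needed only to state that setting. With $w^i:=A^tu^i+v^i-c$, put

$$p^i:=\epsilon^ib-Aw^i,\qquad r^i:=\gamma^ie-V^iw^i,\qquad G^i:=V^iA^t(AA^t)^{-1},$$

$$\eta^i:=\big\|(AA^t)^{-1}+(G^i)^t(S^i)^{-1}G^i\big\|\,\|p^i\|^2+2\big\|(G^i)^t(S^i)^{-1}\big\|\,\|p^i\|\,\|r^i\|.$$

The conditions imposed on the initial iterate, which we number $i=0$, are

$$\langle r^i,(S^i)^{-1}r^i\rangle\le\gamma^i/4,\qquad \eta^i\le\gamma^i/8. \tag{15}$$

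Let $\gamma_{max}$ and $\epsilon_{max}$ be upper bounds for the parameters, and let $K_1:=\|(AA^t)^{-1}\|$. Let $K_2^i$ be the maximum of $\|VA^t\|$ subject to $A^tu+v=c+\epsilon^ix^{i+1}$, $v\ge0$. Define

$$C_1^i:=\big(\gamma_{max}+K_1(K_2^i)^2\big)K_1\epsilon_{max}^2\|b\|^2/\gamma^{i+1},\qquad C_2^i:=(4/\alpha)\,\epsilon_{max}\sqrt n\,\|b\|K_1K_2^i.$$

The parameter rule is

$$\begin{gathered}\gamma^{i+1}=\alpha\gamma^i,\qquad \epsilon^{i+1}=\max\{\alpha^{1/4},\rho^i\}\,\epsilon^i,\\ 1-\delta^i\le\rho^i<1,\qquad C_1^i(\delta^i)^2+C_2^i\delta^i\le\gamma^{i+1}/8.\end{gathered} \tag{16}$$

The report solves the last inequality for $\delta^i$, dividing by $C_1^i$. It thus presupposes $b\ne0$, as we do in this section. (If $b=0$, then $a=0$ and (13) is automatic.) Its further hypothesis $\gamma^i\le\sqrt{\epsilon^i}$ is not needed.

**Theorem 7** *Let Assumption 1 hold, let (15) hold for $i=0$, and let the parameters follow (16).*

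1. *The hypotheses of Theorem 5 are satisfied. Hence (3) holds if $\epsilon^{\bar i}\le\bar\epsilon$.*
2. *Whether or not such an index exists, $\epsilon^i$ decreases to a limit $\epsilon^\infty>0$ and $\|x^{i+1}-x(\epsilon^\infty)\|=O(\alpha^{i/2})$. Hence (3) holds for some $L$ and $\bar i$ if and only if $x(\epsilon^\infty)=\bar x$.*

**Proof**

1. Omit the index $0$. Since $P(v-c)+\epsilon a=w+A^t(AA^t)^{-1}p$, equation (7) reads $Sd=r-Gp$. Therefore
$$\gamma\|d\|^2\le\langle d,Sd\rangle=\langle r-Gp,\,S^{-1}(r-Gp)\rangle\le\langle r,S^{-1}r\rangle+\eta\le\tfrac38\gamma.$$
Condition (12) is immediate. If $v^{i+1}>0$, then $\|V^{i+1}A^t\|\le K_2^i$, and (13) follows from
$$(\epsilon^i-\epsilon^{i+1})\|V^{i+1}a\|\le\delta^i\epsilon_{max}K_1K_2^i\|b\|\le C_2^i\delta^i/4\le\gamma^{i+1}/32.$$

2. The product $C_1^i\gamma^{i+1}$ is bounded below by a positive constant, so (16) gives $\delta^i=O(\alpha^i)$. The ratios $\epsilon^{i+1}/\epsilon^i$ are positive and at least $1-\delta^i$. Thus $\epsilon^\infty>0$ and $\epsilon^i-\epsilon^\infty=O(\alpha^i)$. Projection onto $X$ is nonexpansive, so (11) gives
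$$\|x^{i+1}-x(\epsilon^\infty)\|\le\frac{\sqrt{n\gamma^i}}{\epsilon^\infty}+\|c\|\Big(\frac1{\epsilon^\infty}-\frac1{\epsilon^i}\Big)=O(\alpha^{i/2}).\qquad\square$$

Part 1 is Setiono's Theorem 16, with the same constant and with its tacit hypothesis made explicit.

**Remark 8** The intermediate conclusions in Setiono's Theorem 14 also hold along these iterates. Feasibility is in Lemma 4, the bound $\epsilon^ix_j^{i+1}v_j^{i+1}\le\gamma^i$ follows from (8), and boundedness is in Remark 6. It remains to see that (15) persists. By (8), $r^{i+1}=\gamma^iD^id^i-(\gamma^i-\gamma^{i+1})e$, so $\|r^{i+1}\|\le\gamma^{i+1}/2$ as in (14). This gives the first condition. Together with $\|p^{i+1}\|\le\delta^i\epsilon_{max}\|b\|$ and $\|G^{i+1}\|\le K_1K_2^i$, it also gives $\eta^{i+1}\le C_1^i(\delta^i)^2+C_2^i\delta^i\le\gamma^{i+1}/8$.

The next example shows that the condition $x(\epsilon^\infty)=\bar x$ can fail for every choice allowed by (16).

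**Example 9** Let $A=(1,\ 1,\ -1)$, $b=5/2$ and $c=(0,\ 3/2,\ 0)$. The dual feasible region is a single point, and $\bar x=(5/2,0,0)$. Start from

$$\gamma^0=\epsilon^0=1,\qquad u^0=3/2,\qquad v^0=(1/2,\ 1,\ 2).$$

Then $w^0=(2,1,1/2)$, so $p^0=0$ and $r^0=0$, and (15) holds. By (12), $\gamma^i\le\sqrt{\epsilon^i}$ for all $i$. Thus all the printed hypotheses are met.

Here $K_1=1/3$, and the choice $(u,v)=(0,\,c+\epsilon^ix^{i+1})$ shows that $K_2^i\ge3/2$. Hence $C_2^i\ge5\sqrt3$, and

$$1-\epsilon^\infty\le\sum_{i\ge0}\delta^i\le\frac1{40\sqrt3}\cdot\frac{\alpha}{1-\alpha}=\frac{3+8\sqrt3}{40\sqrt3}<\frac14.$$

For $\epsilon\ge3/5$, condition (4) is satisfied by

$$x(\epsilon)=\Big(\frac54+\frac3{4\epsilon},\ \ \frac54-\frac3{4\epsilon},\ \ 0\Big).$$

The iterates therefore converge to a point with $x_2>1/4$, which does not solve (1).

## 5 A Rule That Reaches the Threshold

The failure in Example 9 can be removed without knowing $\bar\epsilon$, at the cost of at most one extra Newton system per iteration. Let $\sigma:=1-1/(48n)$. Then $\sigma^4\ge1-1/(12n)\ge1-1/(4+8\sqrt n)=\alpha$. In step 3 of the algorithm proceed as follows.

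- Try $(\gamma^{i+1},\epsilon^{i+1})=(\alpha\gamma^i,\sigma\epsilon^i)$. Accept these values if the resulting step has $\|d^{i+1}\|^2\le3/8$.
- Otherwise set $\gamma^{i+1}=\gamma^i$, and take the smallest $\epsilon^{i+1}\in[\sigma\epsilon^i,\epsilon^i]$ that satisfies (13).

**Theorem 10** *Let Assumption 1 hold and let $\|d^0\|^2\le3/8$. Under this rule, (3) holds for some $L$ and $\bar i$.*

**Proof** If $\|d^i\|^2\le3/8$ and the trial is rejected, then (9) gives $\|d^{i+1}\|\le\frac38+\frac19<\sqrt{3/8}$. Thus $v^i>0$ and $\|d^i\|^2\le3/8$ for all $i$.

We claim that $\epsilon^i\to0$. Otherwise only finitely many trials are accepted, so $\gamma^i$ is eventually constant, and $\{v^i\}$ is bounded by Remark 6. Each rejection then lowers $\epsilon^i$ by at least a fixed positive amount, which is impossible.

We next show that the trial is accepted whenever $\epsilon^i\le\bar\epsilon/2$. Write $x,v,\gamma,\epsilon$ for $x^{i+1},v^{i+1},\gamma^i,\epsilon^i$, and let $(u^*,v^*)$ solve the dual of (1). Using (4) for $x(2\epsilon)=\bar x$, and then (10), we get

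$$\tfrac12\langle v^*,x\rangle=\tfrac12c(x-\bar x)\le\langle c+\epsilon\bar x,x-\bar x\rangle\le\langle c+\epsilon x,x-\bar x\rangle\le n\gamma/\epsilon.$$

By (8), $x_jv_j\ge5\gamma/(8\epsilon)$, so $\sum_jv_j^*/v_j\le16n/5$. The vector $f:=V^{-1}v^*-e$ therefore satisfies $\|f\|\le21n/5$ and $(1-\sigma)\|f\|<1/9$.

Since $Pc=Pv^*$, equation (6) gives $P(v-c)+\sigma\epsilon a=\sigma\epsilon x-(1-\sigma)PVf$. For the trial values, (7) and (8) now yield

$$(\alpha\gamma I+VPV)\,d^{i+1}=\gamma\big(\sigma D^id^i-(\sigma-\alpha)e\big)+(1-\sigma)VPVf.$$

The first term on the right has norm at most $\alpha\gamma/2$, because $\alpha\le\sigma\le1$. Also $\|(\alpha\gamma I+VPV)^{-1}VPV\|\le1$. Hence $\|d^{i+1}\|\le\frac12+\frac19$, and the trial is accepted.

For all large $i$, then, $x(\epsilon^i)=\bar x$ and each iteration multiplies the bound in (11) by $\sqrt\alpha/\sigma\le\alpha^{1/4}$. □

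## 6 Summary

The convergence of IDLN with full steps from a well-centered start follows from the recursion (9), the triangle inequality (14) and the optimality condition (4). Under the original parameter rule, the iterates converge linearly to $x(\epsilon^\infty)$. This is the least 2-norm solution if the threshold is reached, but it need not be otherwise. Under the rule of Section 5, the threshold is always reached and the root rate $\alpha^{1/4}$ is retained.
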